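\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\RDFp}{\ensuremath{\mathit{RDF}^{+}}}

\title{Deciding a theory of differentiable functions with (semi-)open intervals:\\
a short proof through spline models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantifier-free theory \RDFp\ extends the arithmetic of the reals with variables for $C^1$ functions of one real argument. Its predicates compare functions, bound derivatives, and assert strict or nonstrict monotonicity, convexity and concavity. They apply over intervals that may be open, semi-open or closed, bounded or unbounded.

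We give a short proof of the theorem, stated by Buriola, Cantone, Cincotti, Omodeo and Spart\`a, that \RDFp\ is decidable. We show that a satisfiable formula has a model in which each function consists of a linear number of parabolic arcs and two hyperbolic tails. The existence of such a model is a question of Tarski's elementary algebra. The same argument translates any formula, in polynomial time, into an equisatisfiable quantifier-free formula about real numbers.

\smallskip
\noindent\textbf{Key words:} Decidable theories, elementary algebra, shape-preserving splines.\\
\textbf{MS Classification 2020:} 03B25, 26A06, 41A15.
\end{abstract}

\section*{Introduction}

The \emph{elementary algebra of the reals} (EAR) is the first-order theory of $(\R,0,1,+,-,\cdot,=,<)$. Tarski \cite{Tarski} gave an algorithm that turns every EAR formula into an equivalent quantifier-free one; in particular, satisfiability of EAR formulas is decidable. A series of papers beginning with \cite{CFOS} has extended the quantifier-free part of EAR with variables for real functions. The theory \RDFp\ of \cite{BCCOS20,BCCOS25} belongs to this series, and its decidability is the main theorem of \cite{BCCOS25}.

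The argument in \cite{BCCOS25} normalizes a formula, rewrites it in four stages into a list of numerical constraints, and reconstructs functions from a solution of those constraints. The reconstruction uses three families of exponential interpolants that depend nonlinearly on the data. Comparing two of them near a point where they touch takes a long case analysis.

We start from a model and simplify its functions. On a bounded interval, we replace a function by a polygon with four sides and round off the three corners. This operation is \emph{linear}, so preserving $f>g$ comes down to the signs of five numbers. On a half-line, a single arc of a hyperbola suffices. The resulting functions are described by a known number of real parameters, and the definition of each predicate becomes an EAR formula in those parameters. No normal form or list of numerical constraints is needed.

The proof covers the whole language and uses only Tarski's theorem and elementary calculus. Our translation differs from that of \cite{BCCOS25}, which, as printed, gives a wrong answer on a formula with unbounded intervals (Remark~\ref{rem:counter}).

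Section~\ref{sec:theory} recalls the language, Section~\ref{sec:algorithm} gives the algorithm, and Section~\ref{sec:correct} proves it correct. Section~\ref{sec:final} discusses earlier work and the origin of the ideas used.

\section{The \RDFp\ Theory}\label{sec:theory}

\subsection{Syntax and semantics}

The language is that of \cite[Section~1.1]{BCCOS25}. It has numerical variables $x,y,\dots$ and function variables $f,g,\dots$

\begin{definition}
\textsc{Terms} are built from numerical variables, $0$ and $1$ by forming $s+t$, $s-t$, $s\cdot t$, $f(t)$ and $D[f](t)$. An \textsc{interval spec} $A$ is one of $[e_1,e_2]$, ${[e_1,e_2[}$, ${]e_1,e_2]}$, ${]e_1,e_2[}$, with $e_1$ a term or $-\infty$ and $e_2$ a term or $+\infty$. A \textsc{formula} is a propositional combination of \textsc{numerical atoms} $s=t$, $s>t$ and \textsc{interval atoms}
\[
(f=g)_A,\qquad (f>g)_A,\qquad (D[f]\bowtie t)_A,\qquad \mathrm{P}(f)_A,\qquad \mathrm{Strict\_P}(f)_A,
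\]
where ${\bowtie}\in\{=,<,>,\le,\ge\}$ and P is one of Up, Down, Convex, Concave.
\end{definition}

An \emph{assignment} $M$ gives a real value to each numerical variable and a $C^1$ function $\R\to\R$ to each function variable. Reading $D$ as differentiation, each term $t$ gets a value $Mt$. Each spec $A$ denotes an interval $MA\subseteq\R$, possibly empty or a single point. The first three kinds of interval atom assert the displayed comparison at every point of $MA$. The others assert that $Mf$ is nondecreasing, nonincreasing, convex or concave on $MA$, or has the corresponding strict property. A \emph{model} of a formula is an assignment that makes it true. A formula is \emph{satisfiable} if it has a model, and \emph{valid} if its negation has none.

\subsection{The conditions expressed by interval atoms}

A $C^1$ function is convex on an interval exactly when its derivative is nondecreasing there, and strictly convex exactly when its derivative is strictly increasing. Concavity is dual. Hence every interval atom asserts, on $I=MA$, a \emph{condition} of one of four types:
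\[
\begin{array}{llll}
\text{(C1)} & f(x)\bowtie g(x) & \text{for all } x\in I, & {\bowtie}\in\{=,>\};\\[2pt]
\text{(C2)} & f'(x)\bowtie c & \text{for all } x\in I, & {\bowtie}\in\{=,<,>,\le,\ge\},\ c\in\R;\\[2pt]
\text{(C3)} & f(x)\bowtie f(y) & \text{for all } x<y \text{ in } I, & {\bowtie}\in\{<,>,\le,\ge\};\\[2pt]
\text{(C4)} & f'(x)\bowtie f'(y) & \text{for all } x<y \text{ in } I, & {\bowtie}\in\{<,>,\le,\ge\}.
\end{array}
\]
When a condition fails, one or two points of $I$ witness the failure.

\begin{remark}\label{rem:local}
Let $X$ be a finite set. A condition (C3) or (C4) on a $C^1$ function holds on $I$ as soon as it holds on each component of $I\setminus X$. Indeed, strict or nonstrict monotonicity of a continuous function passes from an interval to its closure, and then across the points of $X$ by transitivity.
\end{remark}

\section{The Decision Algorithm}\label{sec:algorithm}

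Fix a formula $\varphi$. Let $n\ge1$ be the number of its terms, subterms included, plus twice the number of its interval atoms. Put $N=3n+4$. The algorithm looks for a model of the following kind.

\begin{definition}
An \textsc{arc} on an interval is a function
\begin{equation}\label{eq:arc}
x\longmapsto\frac{\alpha_0+\alpha_1x+\alpha_2x^2}{\beta_0+\beta_1x}
\end{equation}
whose denominator has no zero in that interval. A model $M$ of $\varphi$ is a \textsc{spline model} if there are \textsc{knots} $v_1<\dots<v_N$ such that, for every $f$ in $\varphi$, the function $Mf$ is an arc on each of the intervals
\[
J_0={]-\infty,v_1]},\qquad J_j=[v_j,v_{j+1}]\quad(0<j<N),\qquad J_N={[v_N,+\infty[}.
\]
\end{definition}

\subsection{The algorithm}

Introduce new numerical variables as follows.
\begin{itemize}
\item Take variables $v_1,\dots,v_N$ for the knots.
\item For each $f$ in $\varphi$ and each $j=0,\dots,N$, take five variables for the coefficients of a fraction $R^f_j$ of the form \eqref{eq:arc}. Write $\dot R^f_j$ for its derivative, computed by the quotient rule.
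\item For each term $u$ of $\varphi$ of the form $f(t)$ or $D[f](t)$, take a variable $z_u$.
\end{itemize}
For a term $t$, let $t^*$ be the polynomial obtained by replacing its outermost subterms $u$ of these two forms by $z_u$. Define $A^*$ likewise for a spec $A$. Below, membership in an interval abbreviates the obvious inequalities. A comparison of fractions $U_1/V_1\bowtie U_2/V_2$ abbreviates $(U_1V_2-U_2V_1)V_1V_2\bowtie0$, to which it is equivalent when $V_1V_2\ne0$.

Let $\widehat\varphi$ be the conjunction of the following EAR formulas.
\begin{enumerate}
\item (\textsc{functions}) The inequalities $v_1<\dots<v_N$; for all $f$ and $j$, the statement that the denominator of $R^f_j$ is nonzero at every $x\in J_j$; and, for all $f$ and $j\ge1$,
\[
R^f_{j-1}(v_j)=R^f_j(v_j)\ \wedge\ \dot R^f_{j-1}(v_j)=\dot R^f_j(v_j).
\]
\item (\textsc{terms}) For each term $u=f(t)$ of $\varphi$ and each $j$, the implication
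\[
t^*\in J_j\ \longrightarrow\ z_u=R^f_j(t^*),
\]
and the same with $\dot R^f_j$ for each term $u=D[f](t)$.
\item (\textsc{atoms}) The formula obtained from $\varphi$ by replacing each numerical atom $s\bowtie t$ by $s^*\bowtie t^*$, and each interval atom over $A$ by a conjunction over $j=0,\dots,N$. The $j$th conjunct is the atom's condition (C1)--(C4), written with $A^*\cap J_j$ for $I$, with $R^f_j,R^g_j,\dot R^f_j$ for $f,g,f'$, and with $t^*$ for $c$ if the atom is $(D[f]\bowtie t)_A$.
\end{enumerate}
The algorithm tests $\widehat\varphi$ for satisfiability by Tarski's method and returns the answer.

\begin{lemma}\label{lem:coding}
The formula $\widehat\varphi$ is satisfiable if and only if $\varphi$ has a spline model.
\end{lemma}

\begin{proof}
The solutions of part~1 describe exactly the choices of knots and of $C^1$ functions that are arcs on every $J_j$. Such a solution, with values for the numerical variables of $\varphi$, gives an assignment $M$. By induction on terms, part~2 holds exactly when $z_u=Mu$ for all $u$, and then each $t^*$ has the value $Mt$. A condition holds on $MA$ exactly when it holds on every $MA\cap J_j$: this is clear for (C1) and (C2), and follows from Remark~\ref{rem:local} for (C3) and (C4). So part~3 then holds exactly when $M$ is a model of $\varphi$.
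\end{proof}

\subsection{The algorithm at work}

Take $\varphi$ to be $(D[f]>0)_{]a,b[}\wedge a<b\wedge f(a)=f(b)$, which contradicts Rolle's theorem. It has five terms and one interval atom, so $N=25$. Parts~1 and~2 describe a $C^1$ function made of $26$ arcs, with values $z_{f(a)}$ at $a$ and $z_{f(b)}$ at $b$. Part~3 reads
\[
\bigwedge_{j=0}^{25}\forall x\,\big(a<x<b\wedge x\in J_j\longrightarrow \dot R^f_j(x)>0\big)\ \wedge\ a<b\ \wedge\ z_{f(a)}=z_{f(b)}.
\]
Tarski's method finds the conjunction unsatisfiable. The next section shows why excluding spline models excludes all models.

\section{Correctness of the Algorithm}\label{sec:correct}

\subsection{Mathematical tools}

Let $\mathcal F$ be a finite set of $C^1$ functions on $\R$. In two lemmas we replace each $f\in\mathcal F$ by a simpler function $\tilde f$. Both proofs use three elementary facts.
\begin{itemize}
\item An invertible affine change of the variable $x$ turns conditions into conditions and arcs into arcs.
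\item On an open interval, a nonstrict condition (C3) is equivalent to a condition (C2) with $c=0$. So (C3) needs attention only in the strict case.
\item Say that $r\bowtie c$ holds \emph{weakly} if it holds once $<$ and $>$ are read as $\le$ and $\ge$. Suppose that $r_i\bowtie c$ holds weakly for all $i$, and that $r_k\bowtie c$. Then $r\bowtie c$ for every convex combination $r$ of the $r_i$ that gives $r_k$ positive weight. We call this \emph{averaging}.
\end{itemize}

\begin{lemma}[Bounded intervals]\label{lem:bounded}
Let $a<b$. There are a subdivision of $[a,b]$ into three intervals and, for each $f\in\mathcal F$, a function $\tilde f\in C^1([a,b])$ such that:
\begin{enumerate}
\item $\tilde f$ is a polynomial of degree at most $2$ on each of the three intervals;
\item $\tilde f$ has the same value and derivative as $f$ at $a$ and at $b$;
\item every condition satisfied on ${]a,b[}$ by members of $\mathcal F$ is satisfied there by their replacements.
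\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $[a,b]=[0,2]$. Take $0<\ep<\frac12$, the same for all $f$. We will impose finitely many requirements on $\ep$, each met by all sufficiently small values.

Let $P_f$ be the polygonal function with vertices
\begin{equation}\label{eq:vertices}
\big(0,f(0)\big),\quad \big(\ep,f(0)+\ep f'(0)\big),\quad \big(1,f(1)\big),\quad \big(2-\ep,f(2)-\ep f'(2)\big),\quad \big(2,f(2)\big).
\end{equation}
Its four slopes are
\[
f'(0),\qquad m_1=\frac{f(1)-f(0)-\ep f'(0)}{1-\ep},\qquad m_2=\frac{f(2)-f(1)-\ep f'(2)}{1-\ep},\qquad f'(2).
\]
Its three inner vertices lie over the midpoints of $[0,2\ep]$, $[2\ep,2-2\ep]$ and $[2-2\ep,2]$. On each of these intervals $[p,q]$, define
\begin{equation}\label{eq:round}
\tilde f\big((1-\tau)p+\tau q\big)=(1-\tau)^2P_f(p)+2\tau(1-\tau)P_f\big(\tfrac{p+q}2\big)+\tau^2P_f(q)\qquad(0\le\tau\le1).
\end{equation}
This quadratic has the same value and slope as $P_f$ at $p$ and at $q$. Hence $\tilde f$ is $C^1$, claims~1 and~2 hold, and
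\begin{equation}\label{eq:derivative}
\tilde f'\text{ is the polygonal function with values } f'(0),\,m_1,\,m_2,\,f'(2)\text{ at } 0,\,2\ep,\,2-2\ep,\,2.
\end{equation}
In particular, for $0<x<2$, the number $\tilde f'(x)$ is a convex combination of the four slopes in which $m_1$ or $m_2$ has positive weight.

Next, for small $\ep$,
\begin{equation}\label{eq:mean}
m_1=f'(\xi_1)\quad\text{and}\quad m_2=f'(\xi_2)\qquad\text{for some } 0<\xi_1<1<\xi_2<2.
\end{equation}
Indeed, if $f'$ is constant on $[0,1]$, then $m_1$ is that constant. Otherwise $f(1)-f(0)=\int_0^1f'$ lies strictly between the minimum and the maximum of $f'$ on $[0,1]$. So does $m_1$ for small $\ep$, because $m_1\to f(1)-f(0)$ as $\ep\to0$. The intermediate value theorem then gives $\xi_1$. The same argument on $[1,2]$ gives $\xi_2$.

Now consider a condition that holds on ${]0,2[}$.

\smallskip\noindent\textbf{Case (C1).} If $f=g$, then $P_f=P_g$ and so $\tilde f=\tilde g$. If $f>g$, put $h=f-g$. The construction is linear, so $\tilde f-\tilde g=\tilde h$. Either $h(0)>0$, or $h(0)=0$ and $h'(0)\ge0$. In both cases the first two ordinates of $P_h$ in \eqref{eq:vertices} are nonnegative for small $\ep$. By symmetry so are the last two, and the middle one is $h(1)>0$. Thus $P_h\ge0$ everywhere, while $P_h(2\ep)>0$ and $P_h(2-2\ep)>0$. At each point of ${]0,2[}$, formula \eqref{eq:round} gives positive weight to one of these two values. Hence $\tilde h>0$ there.

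\smallskip\noindent\textbf{Case (C2).} By \eqref{eq:mean}, $m_1\bowtie c$ and $m_2\bowtie c$. By continuity, $f'(0)\bowtie c$ and $f'(2)\bowtie c$ hold weakly. Averaging gives $\tilde f'\bowtie c$ on ${]0,2[}$.

\smallskip\noindent\textbf{Case (C3).} Let $f$ be strictly increasing. Then $f'(0),f'(2)\ge0$. For small $\ep$ we have $m_1,m_2>0$, since their limits $f(1)-f(0)$ and $f(2)-f(1)$ are positive. Averaging gives $\tilde f'>0$ on ${]0,2[}$. For strictly decreasing $f$, reverse the signs.

\smallskip\noindent\textbf{Case (C4).} The condition extends to $[0,2]$ by Remark~\ref{rem:local}, so \eqref{eq:mean} gives $f'(0)\bowtie m_1\bowtie m_2\bowtie f'(2)$. By \eqref{eq:derivative}, $\tilde f'(x)\bowtie\tilde f'(y)$ whenever $x<y$.
\end{proof}

\begin{lemma}[Half-lines]\label{lem:tail}
Let $a\in\R$. There are a point $b>a$ and, for each $f\in\mathcal F$, an arc $\tilde f$ on ${[b,+\infty[}$ such that:
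\begin{enumerate}
\item $\tilde f$ has the same value and derivative as $f$ at $b$;
\item every condition satisfied on ${]a,+\infty[}$ by members of $\mathcal F$ is satisfied on ${]b,+\infty[}$ by their replacements.
\end{enumerate}
The mirror statement holds for ${]-\infty,a[}$.
\end{lemma}

\begin{proof}
If $f$ is strictly monotone on ${]a,+\infty[}$, then every nonempty open subinterval contains another on which $f'$ has no zero. Shrinking once for each such $f\in\mathcal F$, we find $b>a$ at which all of them have nonzero derivative. We may assume $b=0$.

Choose $K$ with $K>|f'(0)|$ for all $f\in\mathcal F$, and put
\[
\Delta_f(x)=\frac{f(x)-f(0)}{x}=\int_0^1f'(\tau x)\,d\tau,\qquad
\lambda_f=\liminf_{x\to+\infty}\Delta_f(x),\qquad
s_f=\max\big(-K,\min(K,\lambda_f)\big).
\]
Here $\lambda_f$ may be infinite, but $s_f$ is real. By the choice of $K$,
\begin{equation}\label{eq:between}
s_f\text{ lies weakly between } f'(0)\text{ and }\lambda_f,\quad\text{and}\quad s_f=f'(0)\text{ only if }\lambda_f=f'(0).
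\end{equation}
For a small $\ep>0$, the same for all $f$, define on ${[0,+\infty[}$ the arc
\[
\tilde f(x)=f(0)+f'(0)\,\frac{\ep x}{x+\ep}+s_f\,\frac{x^2}{x+\ep}.
\]
Its derivative is
\[
\tilde f'(x)=w(x)f'(0)+\big(1-w(x)\big)s_f,\qquad w(x)=\frac{\ep^2}{(x+\ep)^2}.
\]
The weight $w$ is positive and strictly decreasing, with $w(0)=1$. Claim~1 follows. Now consider a condition that holds on ${]a,+\infty[}$, an interval containing $0$.

\smallskip\noindent\textbf{Case (C1).} If $f=g$, then $\tilde f=\tilde g$. If $f>g$, then $\lambda_f\ge\lambda_g$, because $\lambda_f=\liminf f(x)/x$. Hence $s_f\ge s_g$, and for small $\ep$,
\[
\tilde f(x)-\tilde g(x)\ \ge\ f(0)-g(0)-\ep\,|f'(0)-g'(0)|\ >\ 0\qquad\text{for all } x\ge0.
\]

\smallskip\noindent\textbf{Case (C2).} We have $f'(0)\bowtie c$, and $\Delta_f(x)\bowtie c$ for all $x>0$. So $\lambda_f\bowtie c$ holds weakly, and by \eqref{eq:between} so does $s_f\bowtie c$. Averaging gives $\tilde f'\bowtie c$.

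\smallskip\noindent\textbf{Case (C3).} If $f$ is strictly increasing, then $s_f\ge0$, and $f'(0)>0$ by the choice of $b$. Averaging gives $\tilde f'>0$. For strictly decreasing $f$, reverse the signs.

\smallskip\noindent\textbf{Case (C4).} The integral expression for $\Delta_f$ shows that $f'(0)\bowtie\Delta_f(1)\bowtie\Delta_f(x)$ for all $x>1$. Hence $f'(0)\bowtie\lambda_f$, and $f'(0)\bowtie s_f$ by \eqref{eq:between}. For $0\le x<y$ it follows that
\[
\tilde f'(x)-\tilde f'(y)=\big(w(x)-w(y)\big)\big(f'(0)-s_f\big)\bowtie0.
\]

The substitution $x\mapsto-x$ gives the mirror statement.
\end{proof}

\subsection{Correctness}

\begin{proposition}\label{prop:spline}
If $\varphi$ has a model, then it has a spline model.
\end{proposition}

\begin{proof}
Let $M$ be a model of $\varphi$, and let $\mathcal F$ consist of the functions $Mf$ with $f$ in $\varphi$. Choose a set $X$ of exactly $n$ reals that contains the value of every term of $\varphi$ and, for each interval atom of $\varphi$ false under $M$, one or two points witnessing its failure.

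Apply Lemma~\ref{lem:tail} to the right of $\max X$ and to the left of $\min X$. Add the two resulting points to $X$, obtaining a set $Y$. Then apply Lemma~\ref{lem:bounded} between each two consecutive points of $Y$. For each $f$, the pieces join into a $C^1$ function $\widetilde Mf$ on $\R$, which has the same value and derivative as $Mf$ at every point of $Y$. These functions consist of arcs with $(n+2)+2(n+1)=N$ common knots. Let $\widetilde M$ agree with $M$ on all other variables. We check that every atom of $\varphi$ keeps its truth value.

By induction, every term of $\varphi$ keeps its value, because functions and derivatives are evaluated only at points of $X$. So the numerical atoms keep their truth values, and the intervals and bounds in the interval atoms are unchanged. A false interval atom stays false, because its witnesses lie in $X$.

Consider a true interval atom, with interval $I$. If $I$ is empty there is nothing to prove. Otherwise its finite endpoints lie in $X$, so each component of $I\setminus Y$ is a component of $\R\setminus Y$. On a bounded component, the atom's condition is preserved by Lemma~\ref{lem:bounded}. If $I$ contains an unbounded component, then it contains the corresponding half-line ${]\max X,+\infty[}$ or ${]-\infty,\min X[}$, and Lemma~\ref{lem:tail} applies. Thus the condition holds under $\widetilde M$ on every component of $I\setminus Y$. If it has type (C1) or (C2), it also holds at the points of $I\cap Y$, where values and derivatives are unchanged. If it has type (C3) or (C4), it holds on $I$ by Remark~\ref{rem:local}.
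\end{proof}

\begin{theorem}\label{thm:main}
Satisfiability and validity of \RDFp\ formulas are decidable. Moreover, every \RDFp\ formula can be translated in polynomial time into an equisatisfiable quantifier-free formula of EAR.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coding} and Proposition~\ref{prop:spline}, $\varphi$ and $\widehat\varphi$ are equisatisfiable. Tarski's theorem therefore decides satisfiability, and validity is tested on the negation.

For the second claim, note that $\widehat\varphi$ can be written down in polynomial time. Its quantifiers occur only in the denominator statements of part~1 and in the conjuncts of part~3. Each of these concerns at most two arcs, two knots, two interval ends and one bound. It is therefore obtained, by substituting terms for free variables, from a member of a fixed finite list of EAR formulas that does not depend on $\varphi$. Eliminate the quantifiers from that list once and for all, and use the quantifier-free equivalents when writing $\widehat\varphi$.
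\end{proof}

\section{Related Work and Conclusions}\label{sec:final}

\subsection{Related literature and complexity}

The closest work is \cite{BCCOS25}, whose Theorem~3.2 is the decidability statement proved here. From it we take the use of witness points for false atoms, the matching of values and derivatives at finitely many points, and the use of a small parameter in the interpolants. That paper also uses lower limits at infinity, of $f(x)$ rather than $f(x)/x$. The plan of deciding such theories through parametric ``canonical'' models is older: Cantone, Cincotti and Gallo \cite{CCG} follow it for continuous functions, extending \cite{CFOS}. The survey \cite{COS} covers this line of work, and \cite{BCCOS23,BCCOS24} treat languages with sums of functions and higher derivatives. Ratschan \cite{Ratschan}, in another language, substitutes polynomials for function variables and then applies Tarski's method.

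Formula \eqref{eq:round} is the standard Bernstein form of a quadratic spline with a given control polygon. Preserving monotonicity and convexity by quadratic splines with extra knots is classical; see McAllister and Roulier \cite{MR}, Schumaker \cite{Schumaker}, and the survey \cite{KM}. The contribution here is to apply one such linear construction to all the functions of a model at once, and to complete it on half-lines by Lemma~\ref{lem:tail}.

Quantifier-free EAR formulas are themselves \RDFp\ formulas. So Theorem~\ref{thm:main} also shows that satisfiability in \RDFp\ is polynomial-time equivalent to the existential theory of the reals; that is, it is $\exists\R$-complete.

\begin{remark}\label{rem:counter}
Theorem~3.1 of \cite{BCCOS25} asserts that the last rewriting stage of that paper preserves satisfiability. We have not reproved this assertion, because it fails for the rules printed in the July 2025 text. Consider
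\[
(f>g)_{[a,+\infty[}\ \wedge\ \mathrm{Strict\_Concave}(f)_{[a,+\infty[}\ \wedge\ \mathrm{Convex}(g)_{[a,+\infty[}\ \wedge\ z=D[f](a)\ \wedge\ z=D[g](a).
\]
This formula is unsatisfiable: $(f-g)'$ decreases strictly from $0$, so $f-g$ tends to $-\infty$. In the notation of \cite[Section~2.1]{BCCOS25}, there is $r=1$ domain variable, and the rules produce
\[
z=t^f_1,\quad z=t^g_1,\quad y^f_1>y^g_1,\quad -1\le k^g_r\le k^f_r\le1,\quad \gamma^f_r<t^f_1,\quad \gamma^g_r\ge t^g_1,\quad t^f_1\ge t^g_1.
\]
These constraints hold with $y^f_1=1$, $\gamma^f_r=-1$ and all other variables $0$. Theorem~\ref{thm:main} supplies a translation with the intended property for the whole language.
\end{remark}

\subsection{Conclusions}

The decidability of \RDFp\ follows from a small-model property: a linear number of arcs can reproduce the truth values that arbitrary $C^1$ functions give to the atoms of a formula. Since the construction on bounded intervals is linear, it may also be useful for languages with sums of functions. The truncated lower limit used on half-lines is not linear, and we make no claim about those languages.

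\end{document}
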